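# Non-Repeating Greedy and Random Orders for the Multiplicative Schwarz Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stable splitting of a symmetric positive definite variational problem into $N$ subproblems, Griebel and Oswald bounded the relative squared energy error after $m$ greedy or random subspace corrections by $(1-\lambda/\Gamma)^m$. Here $\lambda$ is the lower stability constant and $\Gamma$ is the sum of the local weights. We keep their update, over-relax it, and never treat the same subproblem twice in a row. Assume that the local solvers have condition number at most two, and leave aside the classical case of two exactly solved subproblems. As $\lambda\to0$ with the other data fixed, the exponent $\lambda/\Gamma$ then improves to $(4+o(1))\lambda/\Gamma_*$, deterministically for a greedy order and in expectation for a Markov order. The constant $\Gamma_*<\Gamma$ is determined by one scalar equation, and $\Gamma/\Gamma_*$ can be arbitrarily large. This exponent is asymptotically optimal: on a splitting with infinite-dimensional subspaces, no order and no relaxation parameters in $[0,2]$ do better. With a different constant, the upper bounds hold for arbitrary local solvers.

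*Keywords:* subspace correction, multiplicative Schwarz, over-relaxation, greedy, randomized, lower bounds

*MSC:* 65F10, 65N22, 65N55

## 1. Introduction

This note asks how fast a multiplicative Schwarz method can be guaranteed to converge when both the order of the corrections and the relaxation parameters are at our disposal. Call $\tau$ a *time constant* if the relative squared energy error after $m$ steps is at most a constant times $\exp(-m/\tau)$. Theorem 1 of Griebel and Oswald [3] gives the time constant $\Gamma/\lambda$ for the greedy Southwell order and for independent random sampling. It contains the estimates of [8, 18] for randomized Gauss-Seidel and Kaczmarz iterations.

Several refinements are known. For uniformly sampled, non-overlapping blocks, Nesterov [13] and Lu and Xiao [10] gain a factor that tends to two. Entezari and Banerjee [2] study the effect of relaxation on the asymptotic rate under independent sampling. Nutini et al. [14] give problem-dependent improvements for the greedy rule, and Li and Sun [9] match the order of [3] with random permutations. For two exactly solved subproblems, Young's theory [20] yields time constants of order $\lambda^{-1/2}$; see also [15]. Momentum methods [4, 7] reach that order for every $N$, but they use a different update and are not considered here.

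We determine the leading term of the best worst-case time constant for the update of [3] with relaxation parameters in $[0,2]$. If the local solvers have condition number at most two, and we are not in Young's case, it is $\Gamma_*/(4\lambda)$ as $\lambda\to0$. It is attained by a random order and by a greedy order, both with parameters that depend on $\lambda$. For exact solvers and equal weights, the gain over [3] is the factor $4N/(N-2)$. The gain is unbounded when two weights dominate, or when two subproblems are solved almost exactly. No tuning of the random iteration of [3] reaches this constant.

Some ingredients have a history. Excluding immediate repetitions was proposed for the Kaczmarz method in [19] and for Markov chain sampling in [12], and random reflections appear in [17]. Our Lyapunov function extends that of [10, 13] by terms that account for the previous index. The greedy rule derandomizes the random one in the manner of Blackwell [1]. The lower bound adapts tree representations due to Haagerup [5] and to Pytlik and Szwarc [16].

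Section 2 sets up the two iterations. Section 3 contains the upper and lower bounds, their proofs, and comments. Section 4 evaluates the constants in examples.

## 2. Space Splittings and Non-Repeating Schwarz Algorithms

Let $V\ne\{0\}$ be a real separable Hilbert space with scalar product $a(\cdot,\cdot)$ and energy norm $\|\cdot\|$. Given a bounded linear functional $F$, we seek $u\in V$ with $a(u,v)=F(v)$ for all $v\in V$.

A splitting consists of $N\ge2$ Hilbert spaces $V_i$ with scalar products $a_i$, and bounded linear maps $R_i:V_i\to V$. Put
$$\mathbf V=V_1\times\dots\times V_N,\qquad \langle v,v'\rangle=\sum_i a_i(v_i,v_i'),\qquad Rv=\sum_iR_iv_i .$$
The norms of $\mathbf V$ and $V_i$ are written $|\cdot|$, and $[v]_i$ is $v$ with all components but the $i$-th set to zero. We assume that $R$ is onto and that we know numbers $\lambda>0$, $\gamma_i>0$ and $b\in[0,1]$ with
$$\lambda\min_{Rv=e}|v|^2\le\|e\|^2,\qquad e\in V,\tag{1}$$
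$$b\gamma_i|v_i|^2\le\|R_iv_i\|^2\le\gamma_i|v_i|^2,\qquad v_i\in V_i.\tag{2}$$
The largest admissible $\lambda$ is the stability constant $\lambda_{\min}$. The case $b=0$ is the setting of [3], while $b=1$ means exact local solvers. Set $\Gamma=\sum_i\gamma_i$ and $K=\Gamma/\lambda$. Since $\|Rv\|^2\le\Gamma|v|^2$, we have $K\ge1$.

Let $T_i$ be the adjoint of $R_i$, and let $P=\sum_iR_iT_i$ be the additive Schwarz operator. For the error $e^{(m)}=u-u^{(m)}$, the residual $r_i^{(m)}=T_ie^{(m)}$ is obtained from a local solve without knowledge of $u$. All methods below use the update
$$u^{(m+1)}=u^{(m)}+\frac{\omega}{\gamma_i}R_ir_i^{(m)},\qquad i=i_m.\tag{3}$$

Our iterations depend on a probability vector $x$ with positive entries. Define
$$Z=\sum_ix_i(1-x_i),\qquad \pi_i=\frac{x_i(1-x_i)}Z,\qquad p_{ji}=\frac{x_i}{1-x_j}\quad(i\ne j),$$
$$G=\max_i\frac{\gamma_i(1-2bx_i)}{\pi_i},\qquad H=\max_i\frac{\gamma_i}{\pi_i^2},\qquad \omega_i=\frac{2}{1+\pi_i\sqrt{H\lambda}/\gamma_i}.\tag{4}$$
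Note that $0\le G\le H$ and $0<\omega_i<2$. For $r\in\mathbf V$ and $i\ne j$, put
$$\Delta_{ji}(r)=(1+x_j-x_i)\,r-\frac Z{x_i}[r]_i-\frac Z{1-x_j}[r]_j .$$
From $\sum_ix_i^2=1-Z$ we get $\sum_{i\ne j}p_{ji}x_i=1+x_j-Z/(1-x_j)$, and therefore
$$\sum_{i\ne j}p_{ji}\,\Delta_{ji}(r)=0.\tag{5}$$
In what follows, $j=i_{m-1}$ is the previous index, and $i_{-1}$ is arbitrary.

The *non-repeating greedy iteration* uses the parameters $\theta=K^{1/3}/\Gamma$, $\mu=x_{\min}^{-3}$, $n=\lceil K^{5/6}\rceil$. It keeps a vector $z\in\mathbf V$, which is set to zero whenever $n$ divides $m$.

1. **Residuals**: Compute $r=(r_1^{(m)},\dots,r_N^{(m)})$.
2. **Greedy pick**: Let $i=i_m$ maximize $\theta\mu|r_i|^2-\langle z,\Delta_{ji}(r)\rangle$ over $i\ne j$.
3. **Update**: Apply (3) with $\omega=\omega_i$, and add $2\theta\Delta_{ji}(r)-(\omega_i/\gamma_i)[r]_i$ to $z$.

For $z=0$ this is a Southwell pick. The vector $z$ influences only the choice of the index.

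The *non-repeating random iteration* needs one residual per step and no auxiliary vector.

1′. **Random pick**: Given the past, draw $i=i_m\ne j$ with probability $p_{ji}$.

2′. **Update**: Apply (3) with $\omega=\omega_i$.

For $N=2$, both iterations simply alternate.

It remains to choose $x$. Let $b\ge1/2$ and $(N,b)\ne(2,1)$. We call $x$ *balanced* if, for some $S>0$,
$$\gamma_i(1-2bx_i)=S\,x_i(1-x_i),\qquad i=1,\dots,N.\tag{6}$$
There is exactly one such $x$. For $b=1/2$ it is $x_i=\gamma_i/\Gamma$. For $b>1/2$, condition (6) reads $f(x_i)=S/\gamma_i$, where $f(t)=1/t-(2b-1)/(1-t)$ is a decreasing bijection of $(0,1)$ onto $\mathbb R$. The sum $\sum_if^{-1}(S/\gamma_i)$ decreases strictly from $N/(2b)>1$ to $0$ as $S$ runs through $[0,\infty)$, so it equals one exactly once.

For the balanced vector, $G$ equals
$$\Gamma_*:=SZ=\sum_i\gamma_i(1-2bx_i).$$
Since $x_i$ increases with $\gamma_i$, Chebyshev's sum inequality gives
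$$0<\Gamma_*\le(1-2b/N)\,\Gamma.\tag{7}$$

## 3. Convergence Results and Discussion

**Theorem 1.** *Assume (1) and (2). Let $x$ be any positive probability vector, and let $G$, $H$, $\omega_i$ be given by (4).*

*a) Let $N\ge3$. There are constants $C$ and $K_0$, depending only on the $\gamma_i$ and $x$, such that for $K\ge K_0$ the non-repeating greedy iteration satisfies*
$$\|e^{(m)}\|^2\le\exp(1-m/\tau_g)\,\|e^{(0)}\|^2,\qquad m\ge0,\qquad \tau_g=\frac G{4\lambda}+CK^{5/6}.$$

*b) For all $N\ge2$, the non-repeating random iteration satisfies*
$$\mathbb E\|e^{(m)}\|^2\le\exp(1-m/\tau)\,\|e^{(0)}\|^2,\qquad m\ge0,$$
*where*
$$\tau=\frac G{4\lambda}+\Big(\frac12+x_{\max}\Big)\sqrt{\frac H\lambda}+\frac1{4\pi_{\min}}+1.\tag{8}$$

**Proof.** We first establish four facts common to both parts. For $v\in\mathbf V$ write $w_l=R_lv_l$ and $e=Rv$, and define
$$\Psi_j(v)=\sum_l\frac1{2\pi_l}\Big(\frac{\gamma_l}{\omega_l}|v_l|^2-x_l\|w_l\|^2\Big)+\frac{x_j}{\pi_j}\,a(w_j,e)+(c+1-x_j)\|e\|^2,$$
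where $c=\max_l\,[2\pi_l(2-\omega_l)]^{-1}$.

*One step.* Let $r=(T_le)_l$ and $i\ne j$. Put $v^+=v-(\omega_i/\gamma_i)[r]_i$ and $d=(\omega_i/\gamma_i)R_ir_i$. Then $Rv^+=e-d$ is the error after the step (3). We have $a(d,e)=(\omega_i/\gamma_i)|r_i|^2$, and (2) gives $\|d\|^2\le\omega_i\,a(d,e)$. The decrease of the energy is thus
$$D:=2a(d,e)-\|d\|^2\ge(2-\omega_i)\,a(d,e)=\frac{\omega_i(2-\omega_i)}{\gamma_i}|r_i|^2.\tag{9}$$
In the sum defining $\Psi$, only the $i$-th bracket changes, by
$$-2a(w_i,e)+a(d,e)+2x_ia(w_i,d)-x_i\|d\|^2 .$$
Divide this by $2\pi_i$ and add the new mixed term $(x_i/\pi_i)\,a(w_i-d,e-d)$. The terms $a(w_i,d)$ cancel, and there remains
$$-\frac Z{x_i}a(w_i,e)+\frac{a(d,e)-x_iD}{2\pi_i}\le-\frac Z{x_i}a(w_i,e)+cD .$$
The old mixed term is $Z\,a(w_j,e)/(1-x_j)$. The last term of $\Psi$ changes by at most $(x_j-x_i)\|e\|^2-cD$. Since $a(w_l,e)=\langle v,[r]_l\rangle$ and $\|e\|^2=\langle v,r\rangle$, we obtain
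$$\Psi_i(v^+)\le\Psi_j(v)-\|e\|^2+\langle v,\Delta_{ji}(r)\rangle.\tag{10}$$

*Upper bound.* Let $v$ be the shortest representation of $e$, so that $|v|^2\le\|e\|^2/\lambda$. By (2) and (4), the sum in $\Psi_j(v)$ is at most $\frac14(G+\sqrt{H\lambda})|v|^2$. The mixed term is at most $x_j\sqrt H\,|v|\,\|e\|$. Moreover,
$$\frac1{2\pi_l(2-\omega_l)}=\frac1{4\pi_l}+\frac{\gamma_l}{4\pi_l^2\sqrt{H\lambda}}\le\frac1{4\pi_{\min}}+\frac14\sqrt{\frac H\lambda}.$$
With $\tau$ from (8), it follows that
$$\Psi_j(v)\le\tau\|e\|^2\qquad\text{for the shortest representation }v\text{ of }e.\tag{11}$$

*Lower bound.* For arbitrary $v$, the sum in $\Psi_j(v)$ equals
$$\frac Z4\,q(w)+\sum_l\frac{\gamma_l|v_l|^2-\|w_l\|^2}{4\pi_l}+\frac{\sqrt{H\lambda}}4|v|^2,\qquad q(w):=\sum_l\frac{1-2x_l}{x_l(1-x_l)}\|w_l\|^2.$$
The terms of the middle sum are nonnegative by (2). If $\sum_lw_l=0$, expanding the squares shows that
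$$q(w)=\sum_{k}\sum_{l\ne k}x_kx_l\Big\|\frac{w_l}{x_l}+\frac{w_k}{1-x_k}\Big\|^2\ge0 .$$
For $N\ge3$, equality forces all $w_l/x_l$ to coincide, hence $w=0$. Applying this to scalar coordinates gives $q(w)\ge c_1\sum_l\|w_l\|^2$ whenever $\sum_lw_l=0$, with $c_1=c_1(x)>0$. For $N=2$ we take $c_1=0$.

For general $w$, use this inequality for the vectors $w_l-x_le$. It yields
$$q(w)\ge c_1\sum_l\|w_l\|^2-C_1\|e\|\sum_l\|w_l\|$$
with $C_1=C_1(x)$. Altogether,
$$\Psi_j(v)\ge c_0|v|^2-C_0|v|\,\|e\|\ge-\frac{C_0^2}{4c_0}\|e\|^2,\qquad v\in\mathbf V,\tag{12}$$
with $c_0>0$. For $N\ge3$, both constants can be chosen to depend only on the $\gamma_i$ and $x$.

*Summation.* We use a discrete form of a standard integral inequality [6]. If $\alpha_m\ge0$ is non-increasing and $\sigma\ge1$, then
$$\sum_{k\ge m}\alpha_k\le\sigma\alpha_m\ \text{ for all }m\quad\Longrightarrow\quad\alpha_m\le\exp(1-m/\sigma)\,\alpha_0.\tag{13}$$
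Indeed, the tails $A_m=\sum_{k\ge m}\alpha_k$ satisfy $A_{m+1}\le(1-1/\sigma)A_m$. Let $l=\lceil\sigma\rceil-1<\sigma$. For $m\ge l$,
$$\sigma\alpha_m\le(l+1)\alpha_m\le A_{m-l}\le\exp(-(m-l)/\sigma)\,\sigma\alpha_0 .$$
For $m<l$ the claim follows from monotonicity.

*Part a).* Here $C$ denotes constants depending only on the $\gamma_i$ and $x$. Let $\alpha_k=\|e^{(k)}\|^2$, which is non-increasing by (9). Fix a multiple $m_0$ of $n$, and divide the steps $k\ge m_0$ into blocks of length $n$.

We carry along a representation $v^{(k)}$ of $e^{(k)}$. It starts as the shortest one and is updated as in (10). At the beginning of each later block, we replace it by the shortest one if this lowers $\Psi$. By (11), (12) and $\tau\le CK$, every block then begins with $|v^{(k)}|^2\le CK\alpha_k$.

Consider one step, with chosen index $i$ and $\Delta=\Delta_{ji}(r)$. A maximum is at least an average, so (5) gives
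$$\langle z,\Delta\rangle\le\theta\mu|r_i|^2-\theta\mu\sum_{l\ne j}p_{jl}|r_l|^2.$$
Each component of $\Delta$ is the corresponding component of $r$ times a number of modulus at most $1/x_{\min}$. Since $p_{jl}\ge x_{\min}$,
$$|\Delta|^2\le\mu\Big(|r_j|^2+\sum_{l\ne j}p_{jl}|r_l|^2\Big).$$
Consequently, in step $k$,
$$\langle z,\Delta\rangle+\theta|\Delta|^2\le\theta\mu\,\varrho_k,\qquad \varrho_k:=|r^{(k)}_{i_k}|^2+|r^{(k)}_{i_{k-1}}|^2.\tag{14}$$

Within a block that begins with the representation $\bar v$, write $v^{(k)}=\bar v-\xi$. Let $s$ be the sum of the vectors $\Delta$ from the earlier steps of the block. Then $z=2\theta s-\xi$, and the left side of (14) equals $\theta|s+\Delta|^2-\theta|s|^2-\langle\xi,\Delta\rangle$. Summing over the block and using $\langle\bar v,s\rangle\le|\bar v|^2/(4\theta)+\theta|s|^2$ for the final $s$, we find
$$\sum_{k\in\text{block}}\langle v^{(k)},\Delta^{(k)}\rangle\le\frac{|\bar v|^2}{4\theta}+\theta\mu\sum_{k\in\text{block}}\varrho_k.\tag{15}$$

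A step in direction $i$ multiplies $r_i$ by the contraction $I-(\omega_i/\gamma_i)T_iR_i$. Hence $|r^{(k)}_{i_{k-1}}|\le|r^{(k-1)}_{i_{k-1}}|$ for $k>m_0$, while $|r_l^{(m_0)}|^2\le\gamma_l\alpha_{m_0}$ for all $l$. Since $\omega_i(2-\omega_i)\ge K^{-1/2}/C$, estimate (9) yields
$$\sum_{k\ge m_0}\varrho_k\le CK^{1/2}\alpha_{m_0}.$$

Let $A$ be the sum of the $\alpha_k$ over the first $L$ blocks. By monotonicity, the initial energies of these blocks add up to at most $\alpha_{m_0}+A/n$. Sum (10) over the $L$ blocks, and use (11), (12) and (15). This gives
$$A\le(\tau+C)\alpha_{m_0}+\frac{CK}\theta\Big(\alpha_{m_0}+\frac An\Big)+C\theta K^{1/2}\alpha_{m_0}.$$
By the choice of $\theta$ and $n$,
$$(1-CK^{-1/6})A\le(\tau+CK^{5/6})\,\alpha_{m_0}.$$
For $K\ge K_0$ we let $L\to\infty$ and obtain $\sum_{k\ge m_0}\alpha_k\le(G/(4\lambda)+CK^{5/6})\alpha_{m_0}$. An arbitrary starting index $m$ precedes a multiple of $n$ by less than $n$ steps, which adds at most $n\alpha_m$ to the tail. Now (13) proves a).

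*Part b).* Put $\alpha_k=\mathbb E\|e^{(k)}\|^2$. Start at time $m$ with the shortest representation of $e^{(m)}$, and update it as in (10). By (5), the last term in (10) has conditional mean zero. Hence (11) and (12) give, for every $M>m$,
$$\sum_{k=m}^{M-1}\alpha_k\le\tau\alpha_m+\frac{C_0^2}{4c_0}\alpha_M .$$
The right side is bounded in $M$, so the series converges and $\alpha_M\to0$. Thus $\sum_{k\ge m}\alpha_k\le\tau\alpha_m$, and (13) proves b). ∎

For the balanced vector, the leading term in Theorem 1 cannot be lowered.

**Theorem 2.** *Let $N\ge2$, $b\in[1/2,1]$ with $(N,b)\ne(2,1)$, and $\gamma_1,\dots,\gamma_N>0$ be given. Let $x$ be balanced, and let $0<\lambda\le\Gamma_*^2/(16H)$. There are a splitting satisfying (1) and (2) and an initial error $e^{(0)}\ne0$ with the following property. Every sequence of steps (3), with arbitrary indices and arbitrary step-dependent parameters $\omega\in[0,2]$, satisfies*
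$$\|e^{(m)}\|^2\ge\exp(-m/\tau_-)\,\|e^{(0)}\|^2,\qquad m\ge0,\qquad\tau_-=\frac{\Gamma_*}{4\lambda}-\frac{3H}{\Gamma_*}>0.$$
*If the estimate is required only for $m\le M$, then $V$ can be taken finite-dimensional.*

**Proof.** Put $\rho=2b-1\in[0,1]$ and $\eta=8H\lambda/\Gamma_*^2\le1/2$. Define $\zeta$ by
$$\frac1{1-\zeta}=\frac{(1-\eta)\Gamma_*}{2\lambda}=\frac{\Gamma_*}{2\lambda}-\frac{4H}{\Gamma_*}.$$
This number is at least $4H/\Gamma_*\ge4$, so $3/4\le\zeta<1$.

*The splitting.* Let $W$ be the set of finite words in the letters $1,\dots,N$ with no two equal neighbours, including the empty word $o$. Take $V=\ell^2(W)$ with unit vectors $\mathbf 1_g$. For each $i$, the pairs $\{g,ig\}$, where $g$ does not begin with $i$, partition $W$. The vectors
$$\psi_{i,o}=\frac{\sqrt{1-\zeta}\,\mathbf 1_o-\sqrt{\rho+\zeta}\,\mathbf 1_i}{\sqrt{1+\rho}},\qquad \psi_{i,g}=\frac{\mathbf 1_g-\sqrt\rho\,\mathbf 1_{ig}}{\sqrt{1+\rho}}\quad(g\ne o)$$
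are therefore orthonormal for fixed $i$. Let $V_i$ be their closed span, $\Pi_i$ the orthogonal projection onto it, $R_i$ the inclusion, and $a_i=a/(b\gamma_i)$. Then (2) holds, and $R_iT_i=b\gamma_i\Pi_i$.

*Stability.* It suffices to show $P\ge\lambda I$. Indeed, $(T_iP^{-1}e)_i$ is then a representation of $e$ with squared norm $a(P^{-1}e,e)\le\|e\|^2/\lambda$. For $\phi\in V$,
$$2a(P\phi,\phi)=\sum_i\gamma_i\Big[\big(\sqrt{1-\zeta}\,\phi_o-\sqrt{\rho+\zeta}\,\phi_i\big)^2+\sum_g\big(\phi_g-\sqrt\rho\,\phi_{ig}\big)^2\Big],$$
where $g$ runs over the nonempty words not beginning with $i$. Let $t_i=1-2bx_i$. By (6), $0<t_i\le1-x_i$ and $\gamma_it_i=Sx_i(1-x_i)=\Gamma_*\pi_i$.

To each square we apply the elementary inequality
$$(X-Y)^2\ge yX^2-\frac y{1-y}Y^2,\qquad0\le y<1.$$
We take $y=(1-\eta)t_i$ for the first square and $y=(1-\eta)t_i/(1-x_i)$ for the others. The resulting negative coefficient of the longer word in each pair has modulus at most
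$$\gamma_i\frac{(1-\eta)\,\nu\,t_i}{\nu x_i+\eta t_i}\le\gamma_i\frac{2(1-\eta)t_i}{2x_i+\eta t_i},$$
where $\nu=1+\rho$ for the first square and $\nu=\rho$ for the others.

Now collect the coefficients. That of $\phi_o^2$ is $(1-\zeta)(1-\eta)\Gamma_*=2\lambda$. A word $g$ beginning with $j$ receives the positive contributions $(1-\eta)Sx_i$ for $i\ne j$, and one negative contribution. Since $S(1-x_j)=\gamma_jt_j/x_j$, the coefficient of $\phi_g^2$ is at least
$$(1-\eta)\gamma_jt_j\Big(\frac1{x_j}-\frac2{2x_j+\eta t_j}\Big)=\frac{\eta(1-\eta)\gamma_jt_j^2}{x_j(2x_j+\eta t_j)}\ge\frac\eta4\cdot\frac{\Gamma_*^2}H=2\lambda .$$
Here we used $x_j(2x_j+\eta t_j)\le2$ and $\gamma_jt_j^2=\Gamma_*^2\pi_j^2/\gamma_j$. Thus $P\ge\lambda I$.

*Slow decay.* Put $U_i=I-2b\Pi_i$. A step (3) multiplies the error by $(1-\omega/2)I+(\omega/2)U_i$. We also have $U_i^2=(1-\rho)U_i+\rho I$. Both expressions are convex combinations. The error propagation operator of $m$ steps is therefore a convex combination of products $U_{l_k}\cdots U_{l_1}$ with $0\le k\le m$ and no two equal neighbouring indices.

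By construction,
$$U_i\mathbf 1_o=\zeta\,\mathbf 1_o+\sqrt{(1-\zeta)(\rho+\zeta)}\,\mathbf 1_i,\qquad U_i\mathbf 1_g=\sqrt\rho\,\mathbf 1_{ig}$$
for nonempty $g$ not beginning with $i$. By induction, such a product maps $\mathbf 1_o$ to $\zeta^k\mathbf 1_o$ plus a vector supported on words of length at most $k$ that begin with $l_k$. For $e^{(0)}=\mathbf 1_o$ we conclude that
$$\|e^{(m)}\|\ge a(e^{(m)},\mathbf 1_o)\ge\zeta^m .$$
Finally, $\zeta\ge\exp(-(1-\zeta)/\zeta)$ and
$$\frac{\zeta}{2(1-\zeta)}=\frac{\Gamma_*}{4\lambda}-\frac{2H}{\Gamma_*}-\frac12\ge\tau_-\ge\frac H{\Gamma_*}.$$
This gives the asserted estimate.

For a finite horizon $M\ge1$, keep only the words of length at most $M$, and replace $\psi_{i,g}$ by $\mathbf 1_g$ when $g$ has length $M$. Since $b\ge1/2$, the new form $a(P\phi,\phi)$ is at least the old one evaluated at the extension of $\phi$ by zero. So (1) persists. The induction above is unaffected for $k\le M$. ∎

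The following comments relate the two theorems to each other and to earlier estimates.

- Fix the $\gamma_i$ and $b\ge1/2$, with $(N,b)\ne(2,1)$. By Theorems 1 and 2, the best time constant that can be guaranteed under (1) and (2) is $(1+o(1))\Gamma_*/(4\lambda)$ as $\lambda\to0$. Theorem 2 holds for each individual sequence of steps, so it covers cyclic, shuffled, greedy and adaptive rules alike. By (7), the leading term improves that of [3] by at least the factor $4N/(N-2b)$.

- Theorem 1 also improves the leading term in the full generality of [3]. For any $b\in[0,1]$, the choice $x_i=\gamma_i/\Gamma$ gives $Z\le1-x_{\max}^2$, hence $G\le(1+x_{\max})\Gamma<2\Gamma$. For small $K$ the estimate of [3] can be the better one, and it does not require a known lower bound $\lambda$.

- The random iteration of [3] cannot reach $\Gamma_*$. It satisfies $\mathbb Ee^{(m)}=(I-\omega P/\Gamma)^me^{(0)}$, and $\lambda_{\min}$ is the bottom of the spectrum of $P$. If $2\lambda_{\min}\le\Gamma$, Jensen's inequality shows that its worst relative mean-square error is at least $(1-2\lambda_{\min}/\Gamma)^{2m}$ for every $\omega\in[0,2]$.

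- For $b=1$ and $\omega=2$ the steps are reflections, and equal neighbours cancel. An independent index sequence then defines a random walk on a free product of groups of order two, whose limiting reduced word is Markovian [11]. This suggested the probabilities $p_{ji}$ and equation (6). The proofs do not use it.

- Theorem 2 is a worst-case statement over splittings with subspaces of arbitrary dimension. It does not exclude faster orders for special classes, such as one-dimensional subspaces, nor does it cover $\omega\notin[0,2]$. For $b<1/2$ we do not claim that Theorem 1 is optimal.

## 4. Examples

We evaluate the bounds analytically in three situations.

**Equal weights.** Let $\gamma_i=\gamma$, $\kappa=\gamma/\lambda$ and $x_i=1/N$. The next index is then uniformly distributed among the $N-1$ indices other than the last one, and
$$\omega=\frac2{1+\kappa^{-1/2}},\qquad\tau=\frac{N-2b}4\,\kappa+\Big(\frac N2+1\Big)\sqrt\kappa+\frac N4+1.\tag{16}$$
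The time constant of [3] is $N\kappa$, and that of [10, 13] for non-overlapping blocks is $N(\kappa+1)/2$. For exact solvers, as in multicolour SOR with one step per colour, the leading terms are as follows.

| $N$ | [3] | [10, 13] | Theorem 1 |
|---|---|---|---|
| 2 | $2\kappa$ | $\kappa$ | $2\sqrt\kappa$ |
| 3 | $3\kappa$ | $3\kappa/2$ | $\kappa/4$ |
| 4 | $4\kappa$ | $2\kappa$ | $\kappa/2$ |

The first row recovers the order of Young's result, though not his constant. In the other rows, the last entry is optimal by Theorem 2.

**Two inexactly solved subproblems.** For $N=2$, formula (16) becomes
$$\tau=\tfrac12(1-b)\kappa+2\sqrt\kappa+\tfrac32 .$$
If $b\ge1/2$ and $1-b\ge4\kappa^{-1/2}$, Theorem 2 applies with $\tau_-\ge(1-b)\kappa/8$. Thus, for $b\ge1/2$, a time constant of order $\sqrt\kappa$ can be guaranteed exactly when $1-b=O(\kappa^{-1/2})$.

**Two dominant weights.** Let $b=1$, $N\ge3$ and $\gamma_1\ge\dots\ge\gamma_N$, and put $\Gamma'=\sum_{i\ge3}\gamma_i$. Then
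$$\Gamma_*\le2\Gamma'+\sqrt{2\gamma_2\Gamma'}.\tag{17}$$
The largest weight does not enter this bound, and the second largest enters only through its square root.

To prove (17), write $t_i=1-2x_i\in(0,1)$. By (6), $\gamma_it_i=S(1-t_i^2)/4$ and $Sx_i\le\gamma_i$. Hence
$$t_2\le t_1+t_2=2\sum_{i\ge3}x_i\le\frac{2\Gamma'}S,\qquad S\le(S+4\gamma_2)\,t_2 .$$
These imply $S^2\le2\Gamma'S+8\gamma_2\Gamma'$, so $S\le2\Gamma'+\sqrt{8\gamma_2\Gamma'}$. Since $\Gamma_*=\sum_i\gamma_it_i\le S/2+\Gamma'$, estimate (17) follows.

For the weights $(1,1,\delta)$ with $0<\delta\le1$, the balanced vector is $(\frac{1-t}2,\frac{1-t}2,t)$, where $t\in(0,1/3]$ and
$$\delta=\frac{4t^2}{(1+t)(1-2t)},\qquad\Gamma_*=2t+\frac{4t^2}{1+t}.$$
As $\delta\to0$ we have $\Gamma_*\sim\sqrt\delta$, $\pi_{\min}\sim\sqrt\delta$ and $H\to4$. Theorem 1 b) then gives
$$\tau=O\big(\sqrt\delta/\lambda+\delta^{-1/2}\big),$$
compared with $(2+\delta)/\lambda$ in [3]. For $\delta=\lambda$, this is $O(\lambda^{-1/2})$.

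No independent sampling scheme has such a guarantee. Take $V=\mathbb R^2$, let $V_1,V_2$ be lines whose projections satisfy $\lambda_{\min}(\Pi_1+\Pi_2)=\lambda<1/2$, and let $V_3=V_1$. With exact solvers and the weights $(1,1,\delta)$, conditions (1) and (2) hold. If the pairs $(i,\omega)$ are drawn independently from any fixed law with $\omega\in[0,2]$, then
$$\mathbb Ee^{(m)}=(I-B)^me^{(0)},\qquad 0\le B\le2(\Pi_1+\Pi_2).$$
For a suitable $e^{(0)}$, it follows that $\mathbb E\|e^{(m)}\|^2\ge(1-2\lambda)^{2m}\|e^{(0)}\|^2$. The time constant is therefore at least of order $1/\lambda$, however small $\delta$ is.
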